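\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eff}{\mathrm{eff}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Efficient Estimation under the Multiplicative Instrumental Variable Model for Data Missing Not-at-Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative instrumental variable model identifies the distribution of an outcome missing not-at-random without restricting selection bias on the outcome scale. For polytomous, continuous and multivariate instruments, \citet{zhang} gave one influence function and left the efficient one open. We derive it explicitly, for instruments and outcomes of any type, under a positivity condition. It is a geometrically convergent series generated by two elementary recursions, and it reduces to a finite sum for a polytomous instrument. We also find all influence functions and the exact condition for the efficiency bound to be finite. Optimal weighting of single-arm Wald ratios is generally inefficient: we characterize the exceptions and show that the loss can be arbitrarily large. The efficient influence function has an exact second-order remainder, which yields a multiply robust and efficient cross-fitted estimator. Finally, suppose that the instrument and outcome components of the model have H\"older smoothness $\alpha$ and $\gamma$ in $d$ covariates. We attain the bound whenever $\alpha+\gamma>d/2$, with no smoothness in the instrument or the outcome, and show that this threshold cannot be lowered.
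\end{abstract}

\section{Introduction}

Whether a study participant reports an outcome often depends on unmeasured factors that also affect that outcome. The data are then missing not at random (MNAR), and adjustments that are valid for data missing at random (MAR) are biased \citep{rubin}. One remedy is an instrumental variable (IV): an observed factor, such as a characteristic of a randomly assigned interviewer, that shifts the chance of response but is unrelated to the outcome. The approach goes back to \citet{heckman}, and semiparametric versions were developed by \citet{tw} and \citet{sun}.

\citet{zhang} proposed to identify the outcome distribution by assuming that the instrument and the hidden factors act multiplicatively on the probability of nonresponse. This multiplicative IV (MIV) model adapts the causal model of \citet{liu} and \citet{lee}, who obtained efficient estimators for a binary instrument. For a general instrument, \citet{zhang} derived an influence function (IF) and its second-order remainder. They noted that this IF is inefficient because the model is over-identified. They report a characterization of the tangent space, but judged the projection onto it too difficult to give a usable estimator.

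The closest later work chooses among Wald ratios by weighting. \citet{chen} study weighting functions for general instruments, with an extension to multiplicative instruments. For the average treatment effect, \citet{dong} find the efficient influence function (EIF) in the model defined by the agreement of all conditional Wald ratios. As in \citet{chamberlain}, it multiplies one residual by an optimal weight. Their model restricts a conditional mean. The MIV model restricts the Wald ratios of \emph{every} transformation of the outcome, and these further restrictions turn out to carry information about the mean itself.

In this paper, we solve the efficiency problem for the full MIV model. Our main result, Theorem~\ref{thm:eif}, gives the EIF and the efficiency bound explicitly. Theorem~\ref{thm:wald} shows when it improves on every weighted Wald ratio. For the mean of a continuous outcome supported on an interval, with at least three distinct response probabilities, it does so unless the data are MAR. We then attain the bound, first under product-rate conditions and then under minimal smoothness. When all components are equally smooth, the latter result halves the smoothness required by the usual $n^{-1/4}$ rate conditions.

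Several of our tools are known. Successive approximation of an EIF in missing data problems appears in \citet{rrz}. The threshold $\alpha+\gamma=d/2$ is familiar from the MAR problem, and our lower bound adapts the construction of \citet{minimax}. Our estimator under minimal smoothness uses double cross-fitting \citep{newey,mcclean} and a bias correction for an inverse matrix in the spirit of \citet{hoif}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:wald} reviews weighted Wald ratios. Section~\ref{sec:main} contains the main results. Section~\ref{sec:example} gives an example with an unbounded efficiency gain, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Supplementary Material, which follows the references.

\section{Multiplicative Selection Model}\label{sec:model}

\subsection{Notations and Assumptions}

We observe $n$ independent copies of $O=(X,Z,R,RY)$, where the outcome $Y$ is missing if $R=0$. The covariates $X$, the instrument $Z$ and the outcome take values in Euclidean spaces and may be discrete, continuous or mixed. For a given $h$ with $\EE h(Y)^2<\infty$, the target is
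\[
\beta=\EE\{h(Y)\mid R=0\}.
\]
Let $\rho$ be the law of $Z$ given $X$, let $F$ be the law of $Y$ given $X$, and let $K$ be the law of $Y$ given $X$ and $R=0$. For a function $f(z,y,x)$, we write $\rho f$ for its integral over $z$, and $Ff$ and $Kf$ for its integrals over $y$, with the other arguments held fixed. Dependence on $X$ is usually suppressed. Put
\begin{align*}
&q=\PP(R=0\mid Z,X), && \bar q=\rho q, && v=\rho(q-\bar q)^2, && \pi_0=\PP(R=0),\\
&m=Fh, && \delta=Kh, && h_0=h-m, && \tau^2=Fh_0^2 .
\end{align*}
With $U$ denoting the hidden factors, we assume the following throughout.

\begin{assumption}[weak ignorability]\label{a1} $Y\perp (Z,R)\mid U,X$.\end{assumption}
\begin{assumption}[conditional independence]\label{a2} $U\perp Z\mid X$.\end{assumption}
\begin{assumption}[multiplicative selection and relevance]\label{a3}
Almost surely, $\PP(R=0\mid Z,U,X)=\exp\{\alpha_z(Z,X)+\alpha_u(U,X)\}<1$ and $v>0$.
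\end{assumption}
\begin{assumption}[positivity]\label{a4}
For some $\epsilon>0$, $q\ge\epsilon$ and $\PP(R=1\mid Y,Z,X)\ge\epsilon$ almost surely.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} are those of \citet{zhang}, except that they require $q$ to be one-to-one in $z$ where we require only $v>0$. The proof of Theorem~\ref{thm:all} shows that their stronger condition does not change the tangent space.

\subsection{The Observed Data Distribution}

\begin{lemma}\label{lem:param}
A law of $(X,Z,Y,R)$ is compatible with Assumptions \ref{a1}--\ref{a3} if and only if $Y\perp Z\mid X$, $v>0$, and
\[
\PP(R=0\mid Y,Z,X)=q(Z,X)\,k(Y,X)\in(0,1)
\]
for a function $k$ with $Fk=1$. In that case $k=dK/dF$.
\end{lemma}

Thus $k\equiv1$ is the MAR case. Given $(Z,X)$, the observed outcomes have sub-distribution $F-qK$, so that
\begin{equation}\label{eq:line}
\EE\{Rg(Y)\mid Z,X\}=Fg-q\,Kg\qquad\text{for every integrable }g .
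\end{equation}
Since $v>0$, this identifies $F$ and $K$. For $f\in L^2(Z,Y,X)$, define the residual
\[
f^\sharp=Rf(Z,Y,X)+(1-R)Kf-Ff,
\]
which is a function of $O$. By \eqref{eq:line},
\begin{equation}\label{eq:cov}
\EE(f^\sharp\mid Z,X)=0,\qquad
\EE(f^\sharp g^\sharp\mid Z,X)=\Cov_F(f,g)-q\Cov_K(f,g).
\end{equation}
Let $q^+$ and $k^+$ be the essential suprema of $q$ and $k$ given $X$. Because $Y\perp Z\mid X$, Assumption~\ref{a4} gives $q^+k^+\le1-\epsilon$ and $k^+\le1/\epsilon$. Also $\VV_Kf\le K(f-Ff)^2\le k^+\VV_Ff$. Hence
\begin{equation}\label{eq:norm}
\epsilon\,\VV_Ff\le\EE\{(f^\sharp)^2\mid Z,X\}\le\VV_Ff .
\end{equation}

\section{Weighted Single-Arm Wald Ratios}\label{sec:wald}

This section puts existing results in our notation. Call $w(Z,X)$ a \emph{Wald weight} if $\rho w=0$ and $\rho(qw)=-1$. By \eqref{eq:line}, such a weight identifies $\delta=\EE\{wRh(Y)\mid X\}$, and hence $\beta=\EE(\delta\mid R=0)$. The associated \emph{weighted Wald IF} is
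\begin{equation}\label{eq:waldif}
\pi_0^{-1}\bigl\{(1-R)(\delta-\beta)+\bar q\,w\,h^\sharp\bigr\}.
\end{equation}
For binary $Z$, the only Wald weight is $w_0=(\bar q-q)/v$, and \eqref{eq:waldif} is the IF of \citet{liu} and \citet{lee} in missing data form. For general $Z$, Theorem~2 of \citet{zhang} is \eqref{eq:waldif} with
\[
w=(\bar q-q)^{-1}-\rho\{(\bar q-q)^{-1}\}.
\]
This weight is large at any level of $Z$ whose response probability is close to the average. If $q$ has a conditional density bounded away from zero near $\bar q$, as is typical for a continuous instrument, then $\rho|\bar q-q|^{-1}=\infty$ and the weight is undefined. Using $w_0$ removes this defect, and inverse-variance weighting as in \citet{dong} gives the best member of \eqref{eq:waldif}. We compare our results with the whole class.

\section{Efficient Estimation with General Instrumental Variables}\label{sec:main}

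\subsection{Influence Functions of the Functional}

Define
\[
\cH=\{f\in L^2(Z,Y,X):Ff=0\},\qquad \cN=\{f\in\cH:\rho f=\rho(qf)=0\}.
\]
Call $f\in\cH$ \emph{admissible} if $\rho f=0$ and $\rho(qf)=-h_0$, and put
\[
\phi_f=\pi_0^{-1}\bigl\{(1-R)(\delta-\beta)+\bar q\,f^\sharp\bigr\}.
\]
The weighted Wald IFs are the cases $f=wh_0$. The tangent space is the closed span of the scores obtained by perturbing the law of $X$ and each of $\rho,q,F,K$; the submodels are written out in Section~\ref{s:all}. We use the efficiency theory of \citet[Section~25.3]{vdv}.

\begin{theorem}\label{thm:all}
The orthogonal complement of the tangent space in $L^2_0(P)$ is $\cN^\sharp=\{\nu^\sharp:\nu\in\cN\}$. The functional $\beta$ is pathwise differentiable if and only if
\begin{equation}\label{eq:finite}
\EE(\tau^2/v)<\infty .
\end{equation}
In that case, its influence functions are exactly the $\phi_f$ with $f$ admissible.
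\end{theorem}

Condition \eqref{eq:finite} allows the instrument to be arbitrarily weak in some covariate strata. We assume it from now on.

\subsection{The Efficient Influence Function}

Let $\Pi g$ be the residual from the linear regression of $g(Z,X)$ on $(1,q)$ given $X$:
\[
\Pi g=g-\rho g-(q-\bar q)\,\rho\{(q-\bar q)g\}/v .
\]
Starting from $w_0=(\bar q-q)/v$ and $h_0=h-m$, define
\begin{equation}\label{eq:rec}
w_{j+1}=\Pi(qw_j),\qquad h_{j+1}=k\,(h_j-Kh_j).
\end{equation}
The first recursion involves only the instrument, and the second only the outcome.

\begin{theorem}\label{thm:eif}
The series $f^*=\sum_{j\ge0}w_jh_j$ converges in $\cH$, and the efficient influence function of $\beta$ is
\[
\phi^*=\phi_{f^*}=\frac{1-R}{\pi_0}(\delta-\beta)+\frac{\bar q}{\pi_0}\sum_{j=0}^\infty w_j(Z,X)\bigl\{Rh_j(Y,X)+(1-R)Kh_j\bigr\}.
\]
The efficiency bound is
\[
\sigma^2_\eff=\pi_0^{-2}\,\EE\bigl\{\bar q(\delta-\beta)^2+2\bar q(\delta-\beta)(m-\delta)+\bar q^{\,2}\,\Omega\bigr\},
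\qquad
\Omega=\frac{\tau^2}{v}-\sum_{j=0}^\infty\rho(qw_0w_j)\,F(h_0h_{j+1}),
\]
and $\epsilon\tau^2/v\le\Omega\le\tau^2/v$. Every partial sum $f_J=\sum_{j\le J}w_jh_j$ is admissible, and
\[
0\le\VV(\phi_{f_J})-\sigma^2_\eff\le(\pi_0\epsilon)^{-2}(1-\epsilon)^{2J+2}\,\EE(\tau^2/v).
\]
\end{theorem}

Truncating the series therefore preserves validity and costs a geometrically small amount of variance. For a polytomous instrument, the series can be summed.

\begin{corollary}\label{cor:finite}
Suppose that $Z$ has $L$ levels given $X$. Let $u_1,\dots,u_{L-2}$ be orthonormal eigenvectors, with eigenvalues $t_l$, of the symmetric map $u\mapsto\Pi(qu)$ on the range of $\Pi$ in $L^2(\rho)$. Then
\[
f^*=w_0h_0+\sum_{l=1}^{L-2}\rho(qw_0u_l)\,u_l\,\frac{k\,(h-\delta_l)}{1-t_lk},
\qquad
\delta_l=\frac{K\{h/(1-t_lk)\}}{K\{1/(1-t_lk)\}} .
\]
For $L=2$ the sum is empty, and $\phi^*$ is the known IF for a binary instrument.
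\end{corollary}

\begin{corollary}\label{cor:pop}
The EIF of the population mean $\theta=\EE h(Y)$ is $Rh(Y)+(1-R)\delta-\theta+\bar q\,(f^*)^\sharp$.
\end{corollary}

If $\psi_0$ solves $\EE h(Y;\psi_0)=0$ and can be differentiated implicitly along submodels, its EIF is this function for $h(\cdot\,;\psi_0)$, divided by $-\partial_\psi\EE h(Y;\psi_0)$. The next result says when weighting alone is enough.

\begin{theorem}\label{thm:wald}
Some weighted Wald IF is efficient if and only if, for almost every $x$, at least one of the following holds:
\begin{enumerate}
\item $q(Z,x)$ takes only two values, $\rho$-almost surely;
\item $k(h-\delta)=t(h-m)$ holds $F$-almost surely for some number $t=t(x)$.
\end{enumerate}
If $h(y)=y$ and $F$ is a continuous distribution whose support is an interval, the second condition holds only when $k\equiv1$.
\end{theorem}

\subsection{Cross-Fitting and Multiple Robustness}

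In this subsection, $h$ is bounded and $v\ge\epsilon$. Let $(\hat\rho,\hat q,\hat F,\hat k)$ be working values that satisfy, everywhere,
\begin{equation}\label{eq:work}
\hat q\ge\epsilon,\qquad \hat k\ge0,\qquad \hat q\hat k\le1-\epsilon,\qquad \hat F\hat k=1,\qquad \hat v\ge\epsilon .
\end{equation}
Put $\hat K=\hat k\hat F$ and $\hat\delta=\hat Kh$. Run \eqref{eq:rec} with the working values, let $\hat f$ be the resulting series or any of its partial sums, and set
\[
\hat D=(1-R)\hat\delta+(\hat\rho\hat q)\bigl\{R\hat f(Z,Y,X)+(1-R)\hat K\hat f\bigr\}.
\]
Let $\mu$ and $\hat\mu$ be the measures $q\,d\rho$ and $\hat q\,d\hat\rho$.

\begin{theorem}\label{thm:rem}
For fixed working values,
\[
\EE\hat D-\pi_0\beta=\EE\Bigl[(\bar q-\hat\rho\hat q)(\hat\delta-\delta)+(\hat\rho\hat q)\bigl\{(\rho-\hat\rho)(F-\hat F)\hat f-(\mu-\hat\mu)(K-\hat K)\hat f\bigr\}\Bigr].
\]
In particular, $\hat D-(1-R)\beta$ has mean zero if any one of the pairs $(F,K)$, $(\rho,q)$ and $(\rho,K)$ is correct.
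\end{theorem}

Split the sample into a fixed number of folds of nearly equal size. Compute $\hat D_i$ with working values fitted outside the fold of observation $i$, using the full series or a number of terms that tends to infinity. Define
\[
\hat\beta=\frac{\sum_i\hat D_i}{\sum_i(1-R_i)},\qquad
\hat\sigma^2=\frac{n\sum_i\{\hat D_i-(1-R_i)\hat\beta\}^2}{\{\sum_i(1-R_i)\}^2}.
\]
Let $e_q$ be the $L^2(P)$ error of $\hat q$. Let $e_\rho,e_F,e_K$ be the $L^2(P_X)$ norms of the total variation errors of $\hat\rho,\hat F,\hat K$.

\begin{corollary}\label{cor:dml}
Suppose that in each fold these four errors are $o_P(1)$ and $e_\rho e_F+(e_\rho+e_q)e_K=o_P(n^{-1/2})$. Then
\[
\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^n\phi^*(O_i)+o_P(1)\stackrel{D}{\longrightarrow}N(0,\sigma^2_\eff),
\qquad \hat\sigma^2\stackrel{P}{\longrightarrow}\sigma^2_\eff .
\]
\end{corollary}

\subsection{Efficiency under Minimal Smoothness}

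Rates in total variation are demanding when $Z$ or $Y$ is continuous. We now show that smoothness in $X$ alone suffices. Let $|h|\le1$ and $T=(1,R-1)^\top$. Fix constants $B,\epsilon,\alpha,\gamma>0$ and a known bounded vector $V=V(Z)$. Let $\mathcal P$ be the set of laws that satisfy Assumptions \ref{a1}--\ref{a4} and the following conditions.
\begin{enumerate}
\item $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$.
\item For every measurable $g(z)$ with $|g|\le1$, the functions $\rho g$ and $\rho(qg)$ of $x$ have H\"older-$\alpha$ norm at most $B$.
\item For every measurable $g(y)$ with $|g|\le1$, the functions $Fg$ and $Kg$ of $x$ have H\"older-$\gamma$ norm at most $B$.
\item Both singular values of $M(x)=\EE(VT^\top\mid X=x)$ are at least $1/B$.
\end{enumerate}
The last condition says that $V$ is a relevant instrument. For polytomous $Z$, one may take the vector of level indicators, and the condition amounts to a lower bound on $v$. The choice of $V$ does not affect the limiting variance.

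\begin{theorem}\label{thm:smooth}
(a) If $\alpha+\gamma>d/2$, there is an estimator $\tilde\beta$ such that, at every $P\in\mathcal P$,
\[
\sqrt n(\tilde\beta-\beta)=n^{-1/2}\sum_{i=1}^n\phi^*(O_i)+o_P(1).
\]
Moreover, $\sqrt n(\tilde\beta-\beta)$ is bounded in probability uniformly over $\mathcal P$, and $\sigma^2_\eff$ is consistently estimable.

(b) Let $\alpha+\gamma<d/2$. Take $Z$ and $Y$ binary, $h(y)=y$, $V=(1,Z)^\top$, $B$ large and $\epsilon$ small. There is $c>0$ such that, for all large $n$, every estimator $\tilde\beta$ satisfies
\[
\sup_{P\in\mathcal P}P\Bigl\{|\tilde\beta-\beta|\ge c\,n^{-2(\alpha+\gamma)/(2\alpha+2\gamma+d)}\Bigr\}\ge\frac14 .
\]
This rate is slower than $n^{-1/2}$.
\end{theorem}

When $\alpha=\gamma$, the threshold is $\alpha>d/4$, whereas estimating the nuisance functions faster than $n^{-1/4}$ requires $\alpha>d/2$. The estimator, constructed in Section~\ref{s:upper}, starts from one weighted Wald IF and subtracts its regression on a slowly growing family of elements of $\cN^\sharp$.

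\section{An Analytic Example}\label{sec:example}

Suppose that there are no covariates, and fix $0<\eta\le1/10$. Let $Y$ be uniform on $\{\pm1,\pm\eta\}$, with $h(y)=y$, $k(\pm1)=3/2$ and $k(\pm\eta)=1/2$. Let the instrument have three levels:
\[
\begin{array}{c|ccc}
z&1&2&3\\\hline
\PP(Z=z)&(1-\eta^4)/2&(1-\eta^4)/2&\eta^4\\
q(z)&1/4-\eta&1/4+\eta&2(1-\eta^4)/3
\end{array}
\]

\begin{proposition}\label{prop:gap}
In this model, $\sigma^2_\eff<7$, while every weighted Wald IF has variance at least $1/(6\eta^2)$.
\end{proposition}

The third level is informative about the large outcomes, and the contrast between the first two levels suffices for the small ones. A Wald weight must use the same contrast for both. The positivity constant here is $\eta^4$. Some such degeneration is needed for an unbounded ratio in this setting, since $\sigma^2_\eff=\Omega\ge\epsilon\tau^2/v$ and the weight $w_0$ gives variance at most $\tau^2/v$.

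\section{Discussion}\label{sec:disc}

We have derived the efficiency bound of the multiplicative selection model for a general instrument and shown how to attain it. The projection is tractable because the covariance \eqref{eq:cov} is affine in $q$, which separates the calculation into the two recursions \eqref{eq:rec}.

The gain over weighted Wald ratios comes from the whole outcome distribution. Accordingly, our conditions concern $F$ and $K$, where those of \citet{zhang} concern conditional means. Our results are asymptotic, and the tuning in Theorem~\ref{thm:smooth} uses the constants that define $\mathcal P$. We have not studied finite-sample performance, adaptation to unknown smoothness, or the boundary case $\alpha+\gamma=d/2$.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Lemma~\ref{lem:param}}

Assumptions \ref{a1} and \ref{a2} give $(U,Y)\perp Z\mid X$ and $R\perp Y\mid Z,U,X$. Hence
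\[
\PP(R=0\mid Y,Z,X)=e^{\alpha_z}\EE(e^{\alpha_u}\mid Y,X)=qk,\qquad k=\EE(e^{\alpha_u}\mid Y,X)/\EE(e^{\alpha_u}\mid X).
\]
Bayes' rule gives $dK=k\,dF$. For the converse, take $U=Y$, $\alpha_z=\log q$ and $\alpha_u=\log k$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{s:all}

\emph{Submodels.} Take bounded functions $s_X(x)$, $s_\rho(z,x)$, $s_q(z,x)$, $s_F(y,x)$ and $s_K(y,x)$ with $\EE s_X=\rho s_\rho=Fs_F=Ks_K=0$, where $s_q$ vanishes on $\{v<c\}$ for some $c>0$. Multiply each of $P_X,\rho,q,F,K$ by the corresponding factor $1+ts$. By Lemma~\ref{lem:param} and Assumption~\ref{a4}, the result stays in the model for small $|t|$. Its score is
\[
S=s_X+s_\rho+(1-R)s_q+R\,\frac{s_F-qk(s_q+s_K)}{1-qk}.
\]
If $q$ is required to be one-to-one in $z$, restrict $s_q$ to functions of $(q,x)$ that are uniformly Lipschitz in $q$. These preserve injectivity for small $|t|$. They are dense in $L^2(Z,X)$, because the injective Borel map $(z,x)\mapsto(q,x)$ generates the Borel $\sigma$-field. The tangent space is therefore unchanged.

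Write $\zeta\in L_0^2(P)$ as $R\zeta_1(Z,Y,X)+(1-R)\zeta_0(Z,X)$. Both components are square integrable by Assumption~\ref{a4}, and
\begin{equation}\label{eq:pair}
\EE(\zeta S)=\EE\{\zeta(s_X+s_\rho)\}+\EE\{qs_q(\zeta_0-K\zeta_1)\}+\EE F\{s_F\,\rho\zeta_1\}-\EE K\{s_K\,\rho(q\zeta_1)\}.
\end{equation}

\emph{Orthogonal complement.} The measures $F$ and $K$ are equivalent. So \eqref{eq:pair} vanishes for all scores if and only if $\EE(\zeta\mid Z,X)=0$, $\zeta_0=K\zeta_1$, and neither $\rho\zeta_1$ nor $\rho(q\zeta_1)$ depends on $y$. Given the second condition, the first says $F\zeta_1=0$. Integrating over $F$ then shows that $\rho\zeta_1=\rho(q\zeta_1)=0$. The conditions thus say exactly that $\zeta=\zeta_1^\sharp$ with $\zeta_1\in\cN$.

\emph{Influence functions.} Differentiating $\EE\{(1-R)(\delta-\beta)\}=0$ along a submodel gives
\begin{equation}\label{eq:deriv}
\pi_0\dot\beta=\EE\{(1-R)(\delta-\beta)S\}+\EE\{\bar q\,K(hs_K)\}.
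\end{equation}
If $f$ is admissible, \eqref{eq:pair} gives $\EE(\bar qf^\sharp S)=\EE\{\bar qK(hs_K)\}$, so $\phi_f$ is an IF. Under \eqref{eq:finite}, $w_0h_0$ is admissible, since $\rho F(w_0h_0)^2=\tau^2/v$. The set of all IFs is then $\phi_{w_0h_0}+\cN^\sharp$. As $\epsilon\le\bar q\le1$, this is the set of $\phi_f$ with $f$ admissible.

Conversely, let $\zeta$ be an IF. Compare \eqref{eq:pair} and \eqref{eq:deriv} for scores in which only $s_F$, or only $s_K$, is nonzero. For these scores, the first term of \eqref{eq:deriv} vanishes. It follows that $\rho\zeta_1$ and $\pi_0\rho(q\zeta_1)+\bar qh$ do not depend on $y$. Hence $f=\pi_0(\zeta_1-F\zeta_1)/\bar q$ is admissible. For any admissible $f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
h_0^2=[\rho\{(q-\bar q)f\}]^2\le v\,\rho f^2 .
\end{equation}
Therefore $\EE(\tau^2/v)\le\EE f^2<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:eif}}

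Fix $X$ and define $Cg=k(g-Kg)$ on $L^2(F)$. Then $F(g'\,Cg)=\Cov_K(g',g)$. Thus $C$ is self-adjoint, $0\le C\le k^+I$, and $F(Cg)=0$. Since $\Pi$ is an orthogonal projection and $h_j=C^jh_0$,
\begin{equation}\label{eq:geo}
\|w_j\|_{L^2(\rho)}\le(q^+)^jv^{-1/2},\qquad \|h_j\|_{L^2(F)}\le(k^+)^j\tau,\qquad \rho F(w_jh_j)^2\le(1-\epsilon)^{2j}\tau^2/v .
\end{equation}
So the series converges, both given $X$ and in $\cH$. Its first term is admissible and all later terms lie in $\cN$. Hence $f^*$ and all $f_J$ are admissible.

The key identity follows by shifting the index:
\begin{equation}\label{eq:key}
f^*-qCf^*=w_0h_0+\sum_{j\ge0}(w_{j+1}-qw_j)\,h_{j+1}.
\end{equation}
Each coefficient $w_0$ and $w_{j+1}-qw_j=(\Pi-I)(qw_j)$ is an affine function of $q$. For $\nu\in\cN$, \eqref{eq:cov} therefore gives
\[
\EE\{(f^*)^\sharp\nu^\sharp\mid X\}=\rho F\{\nu\,(f^*-qCf^*)\}=0 .
\]
Also $\EE\{(1-R)\nu^\sharp\mid X\}=K\rho(q\nu)=0$. Thus $\phi^*$ is an IF orthogonal to $\cN^\sharp$. By Theorem~\ref{thm:all} it lies in the tangent space, so it is the EIF.

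Taking $\nu=f^*-w_0h_0$ shows that
\[
\EE[\{(f^*)^\sharp\}^2\mid X]=\rho F\{w_0h_0\,(f^*-qCf^*)\}=\Omega,
\]
where we used \eqref{eq:key} and $\rho(w_0w_{j+1})=0$. Moreover, $\EE\{(1-R)(f^*)^\sharp\mid X\}=K\rho(qf^*)=m-\delta$. Expanding $\EE(\phi^*)^2$ gives the formula for $\sigma^2_\eff$.

The lower bound on $\Omega$ follows from \eqref{eq:norm} and \eqref{eq:cs}. Conditional orthogonality and \eqref{eq:norm} give $\Omega\le\EE[\{(w_0h_0)^\sharp\}^2\mid X]\le\tau^2/v$. Finally,
\[
\VV(\phi_{f_J})-\sigma_\eff^2=\EE(\phi_{f_J}-\phi^*)^2\le\pi_0^{-2}\,\EE(f_J-f^*)^2,
\]
and summing the geometric bound \eqref{eq:geo} completes the proof. \qed

\subsection{Proofs of Corollaries \ref{cor:finite} and \ref{cor:pop}}

For $j\ge1$, we have $w_j=\sum_lt_l^{j-1}\rho(qw_0u_l)u_l$, with $|t_l|\le q^+$. Since $C$ annihilates constants,
\[
\sum_{j\ge1}t_l^{j-1}h_j=C(I-t_lC)^{-1}h .
\]
Put $g=\delta_l+(h-\delta_l)/(1-t_lk)$. The definition of $\delta_l$ gives $Kg=\delta_l$. Hence $Cg=k(h-\delta_l)/(1-t_lk)$ and $g-t_lCg=h$. This proves Corollary~\ref{cor:finite}.

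Since $\theta=\EE\{Rh(Y)\}+\pi_0\beta$, the function in Corollary~\ref{cor:pop} is an IF by the product rule. For $\nu\in\cN$,
\[
\EE\{Rh(Y)\nu^\sharp\mid X\}=F[h\,\rho\{(1-qk)\nu\}]=0 .
\]
Its other terms are orthogonal to $\nu^\sharp$ by the preceding proof, so it is efficient. \qed

\subsection{Proof of Theorem~\ref{thm:wald}}

By \eqref{eq:norm}, $f\mapsto f^\sharp$ is injective on $\cH$. So a weighted Wald IF is efficient exactly when $f^*=wh_0$ for a Wald weight $w$. Fix $x$. The first condition says that $q^2$ is affine in $q$, that is, $w_1=0$. The second says that $h_1=th_0$.

If $w_1=0$ or $h_0=0$, then $f^*=w_0h_0$. If $h_1=th_0$ with $h_0\ne0$, then $|t|\le k^+$ and $f^*=(\sum_jt^jw_j)h_0$, and the sum is a Wald weight.

Conversely, suppose that $f^*=wh_0$ and that the second condition fails. Then $h_0$ and $h_1$ are linearly independent. By \eqref{eq:key}, $\Pi$ annihilates $f^*-qCf^*=wh_0-qwh_1$, so $\Pi w=\Pi(qw)=0$. The only Wald weight with $\Pi w=0$ is $w_0$. Hence $w_1=\Pi(qw_0)=0$.

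For the last claim, suppose that $k(y)(y-\delta)=t(y-m)$ almost surely. Then $t\ne0$, because $k>0$. The point $\delta$ lies in the support of $F$, and $k$ is bounded. Letting $y\to\delta$ gives $\delta=m$. Thus $k$ is constant, and $Fk=1$ gives $k\equiv1$. \qed

\subsection{Proofs of Theorem~\ref{thm:rem} and Corollary~\ref{cor:dml}}

\emph{A uniform bound.} Choose versions of the true components that satisfy \eqref{eq:work}, and let $q^+,k^+$ now denote suprema. Here $c$ depends only on $\epsilon$ and $\sup|h|$. We have $|\Pi g|\le|g|+(1+v^{-1/2})\|g\|_{L^2(\rho)}$ and $|Kg|\le k^+\|g\|_{L^2(F)}$. With \eqref{eq:geo}, these give
\[
\sup_z|w_{j+1}|\le q^+\sup_z|w_j|+c(q^+)^{j+1},\qquad \sup_y|h_{j+1}|\le k^+\sup_y|h_j|+c(k^+)^{j+1}.
\]
By induction,
\begin{equation}\label{eq:sup}
|w_jh_j|\le c(j+1)^2(1-\epsilon)^j .
\end{equation}
The same bound holds for the working values. Thus $\hat f$ is uniformly bounded, and $\hat F\hat f=0$, $\hat\rho\hat f=0$ and $\hat\mu\hat f=\hat Fh-h$ hold identically.

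\emph{The remainder.} By \eqref{eq:line} and these three identities,
\begin{align*}
\EE\{R\hat f+(1-R)\hat K\hat f\mid X\}&=\rho(F-\hat F)\hat f-\mu(K-\hat K)\hat f\\
&=(\rho-\hat\rho)(F-\hat F)\hat f-(\mu-\hat\mu)(K-\hat K)\hat f-(\hat\delta-\delta).
\end{align*}
Since $\pi_0\beta=\EE(\bar q\delta)$, Theorem~\ref{thm:rem} follows.

\emph{Asymptotic linearity.} Write $\|\cdot\|$ for the total variation norm. We have
\[
\|\hat\mu-\mu\|\le\rho|\hat q-q|+\|\hat\rho-\rho\|,\qquad F|\hat k-k|\le\|\hat K-K\|+\|\hat F-F\|/\epsilon .
\]
By the first inequality and Cauchy--Schwarz, the remainder in each fold is at most $c\{e_\rho e_F+(e_\rho+e_q)e_K\}=o_P(n^{-1/2})$ in absolute value.

Next, $|\hat\rho\hat g-\rho g|\le\sup|\hat g|\,\|\hat\rho-\rho\|+\rho|\hat g-g|$, and the same holds for $F$ and for $K\le F/\epsilon$. Each $\hat w_j$ and $\hat h_j$ is built from finitely many such integrals, sums and products of uniformly bounded functions, and divisions by $\hat v\ge\epsilon$. By induction, $\hat w_j\hat h_j\to w_jh_j$ in $L^2$, in probability, for each $j$. By \eqref{eq:sup}, $\hat f\to f^*$ in the same sense. Hence $\hat D\to D:=\pi_0\phi^*+(1-R)\beta$ in $L^2(P)$, in probability.

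Apply Chebyshev's inequality in each fold, conditionally on its training data. Together with the remainder bound, this gives $n^{-1}\sum_i\{\hat D_i-D(O_i)\}=o_P(n^{-1/2})$. Similarly, $n^{-1}\sum_i\{\hat D_i-D(O_i)\}^2=o_P(1)$. Both claims of Corollary~\ref{cor:dml} follow by Slutsky's lemma. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}(a)}\label{s:upper}

Constants $c$ may change from line to line. They do not depend on $n$, on $P\in\mathcal P$, or on the index $j$ below.

\emph{Step 1: estimating functions.} For $g(y)$ with $|g|\le1$, put $\xi_g=(Fg,Kg)^\top$. Then $g^\sharp=Rg(Y)-T^\top\xi_g$ and $\EE\{VRg(Y)\mid X\}=M\xi_g$. Let $A$ be either $(0,1-R)^\top$ or $a(Z)T$ with $|a|\le1$, and put
\[
\lambda_A=M(M^\top M)^{-1}\EE(A\mid X),\qquad
\chi_{A,g}(\lambda,\xi)=A^\top\xi+\lambda^\top V\{Rg(Y)-T^\top\xi\}.
\]
The H\"older-$\alpha$ norm of $\lambda_A$ and the H\"older-$\gamma$ norm of $\xi_g$ are at most $c$. Since $\EE(A\mid X)=M^\top\lambda_A$, for any functions $\lambda,\xi$ of $X$,
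\begin{equation}\label{eq:mixed}
\EE\{\chi_{A,g}(\lambda,\xi)-\chi_{A,g}(\lambda_A,\xi_g)\mid X\}=-(\lambda-\lambda_A)^\top M(\xi-\xi_g).
\end{equation}

Let $D_0=\chi_{A,h}(\lambda_A,\xi_h)$ with $A=(0,1-R)^\top$. The equation $M^\top\lambda_A=(0,\bar q)^\top$ says that $\lambda_A^\top V/\bar q$ is a Wald weight. Hence $\{D_0-(1-R)\beta\}/\pi_0$ is an IF.

Enumerate the triples $(b_j,a_j,g_j)$, $j\ge1$, of indicators of rational boxes in the spaces of $X$, $Z$ and $Y$. Define
\[
D_j=b_j(X)\bigl\{a_j(Z)Rg_j(Y)-\chi_{a_jT,g_j}(\lambda_{a_jT},\xi_{g_j})\bigr\}=b_j(X)\{a_j(Z)-\lambda_{a_jT}^\top V\}\,g_j^\sharp .
\]
These functions span a dense subspace of $\cN^\sharp$. To see this, write $\tilde f=f-Ff$ and set
\[
\Lambda f=\tilde f-V^\top M(M^\top M)^{-1}\bigl(\rho\tilde f,\,-\rho(q\tilde f)\bigr)^\top .
\]
Because $M=\rho\{V(1,-q)\}$, this is a bounded linear map from $L^2(Z,Y,X)$ into $\cN$, and it is the identity on $\cN$. The products $b_ja_jg_j$ have dense span in $L^2(Z,Y,X)$, and $D_j=\{\Lambda(b_ja_jg_j)\}^\sharp$. Density follows from \eqref{eq:norm}.

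\emph{Step 2: nearly unbiased local estimators.}

\begin{lemma}\label{lem:local}
Let $\mathsf G(O)$ be a bounded square matrix and $\mathsf b(O)$ a bounded vector. Suppose that $G(x)=\EE(\mathsf G\mid X=x)$ is H\"older-$\alpha$ with bounded inverse, and that $\EE(\mathsf b\mid X=x)=G(x)\vartheta(x)$ with $\vartheta$ H\"older-$s$. Fix an integer $r\ge1$. Let $Q\subset[0,1]^d$ be a cube of sufficiently small side $\ell$. From $(r+1)N$ independent draws from $P(\cdot\mid X\in Q)$, one can construct $\hat\vartheta$ such that, for all $x\in Q$,
\[
|\hat\vartheta(x)|\le c,\qquad |\EE\hat\vartheta(x)-\vartheta(x)|\le c(\ell^s+N^{-r/2}),\qquad \EE|\hat\vartheta(x)-\EE\hat\vartheta(x)|^2\le c/N .
\]
\end{lemma}

\begin{proof}
Let $x_Q$ be the center of $Q$, and let $p(x)$ list the monomials of degree at most $\lceil s\rceil$ in $(x-x_Q)/\ell$. Put
\[
\Gamma=\EE(\mathsf G\otimes pp^\top\mid X\in Q),\qquad \mathbf b=\EE(\mathsf b\otimes p\mid X\in Q).
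\]
The bounds on the density of $X$ keep the eigenvalues of $\EE(pp^\top\mid X\in Q)$ away from zero. Since $\Gamma=G(x_Q)\otimes\EE(pp^\top\mid X\in Q)+O(\ell^{\alpha\wedge1})$, we have $\|\Gamma^{-1}\|\le c_0$ for a constant $c_0$ and all small $\ell$. By Taylor's theorem, $\vartheta=(I\otimes p^\top)t^\circ+O(\ell^s)$ on $Q$ for some vector $t^\circ$. Hence $\mathbf b=\Gamma t^\circ+O(\ell^s)$, and $t=\Gamma^{-1}\mathbf b$ satisfies $(I\otimes p^\top)t=\vartheta+O(\ell^s)$ on $Q$.

Split the draws into blocks $0,\dots,r$ of size $N$, with sample means $\hat\Gamma_i$ and $\hat{\mathbf b}_i$. Let $W=\hat\Gamma_0^{-1}$ if this inverse exists and has norm at most $2c_0$. Otherwise let $W=0$; in that case $\|\hat\Gamma_0-\Gamma\|\ge1/(2c_0)$. In both cases, $\|I-W\Gamma\|\le2c_0\|\hat\Gamma_0-\Gamma\|$. Moment bounds for means of bounded variables then give $\EE\|I-W\Gamma\|^i\le cN^{-i/2}$ for each fixed $i$.

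Set $\hat t_0=0$ and $\hat t_i=\hat t_{i-1}+W(\hat{\mathbf b}_i-\hat\Gamma_i\hat t_{i-1})$ for $1\le i\le r$. These vectors are bounded, and
\[
\hat t_i-t=(I-W\Gamma)(\hat t_{i-1}-t)+W\{\hat{\mathbf b}_i-\mathbf b-(\hat\Gamma_i-\Gamma)\hat t_{i-1}\}.
\]
The last term has mean zero given the earlier blocks, so $\EE(\hat t_r-t\mid W)=-(I-W\Gamma)^rt$. Both terms have second moment at most $c/N$. Thus $\hat\vartheta=(I\otimes p^\top)\hat t_r$ has the stated properties.
\end{proof}

We apply the lemma with
\[
\mathsf G=\begin{pmatrix}I&VT^\top\\TV^\top&0\end{pmatrix},
\]
whose conditional mean has a bounded inverse by the condition on $M$. For $\mathsf b=(VRg(Y),0)$, the solution is $\vartheta=(0,\xi_g)$, with $s=\gamma$. For $\mathsf b=(0,A)$, it is $\vartheta=(\lambda_A,-(M^\top M)^{-1}\EE(A\mid X))$, with $s=\alpha$.

\emph{Step 3: estimating the $D_j$.} Split the data into three parts, the first two of size $n_1=\lceil n/\log n\rceil$. Because $\alpha+\gamma>d/2$, we can choose $\kappa_0$ with $1/(2\alpha+2\gamma)<\kappa_0<1/d$. Partition $[0,1]^d$ into cubes of side $\ell=1/\lceil n^{\kappa_0}\rceil$, and put $N=\lfloor n\ell^d/\log^2n\rfloor$. As $N$ grows polynomially, we can fix $r$ such that $N^{-r/2}\le\ell^{\alpha\vee\gamma}$ for large $n$.

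In each cube, take the first $2(r+1)N$ observations of the first part. Use one half to estimate the $\lambda_A$ and the other half to estimate the $\xi_g$. If some cube has too few observations, set $\tilde\beta=0$. The expected count in each cube is at least $N(\log n)/B$, so by Chernoff's bound this event has probability $o(1)$ uniformly over $\mathcal P$. For the analysis, we may therefore extend the first part to an infinite i.i.d.\ sequence, independent of the other two parts. The selected observations are then independent across cubes and i.i.d.\ within cubes.

Let $\hat D_j$ be $D_j$ with these estimates substituted into $\chi$. For some $\kappa\in(0,1/4)$ and all $j\ge0$,
\begin{equation}\label{eq:Dj}
|\hat D_j|\le c,\qquad \EE\,P(\hat D_j-D_j)^2\le cn^{-2\kappa},\qquad \EE\{P(\hat D_j-D_j)\}^2\le cn^{-1-2\kappa},
\end{equation}
where $P$ integrates over a new observation. The first two bounds follow directly from Lemma~\ref{lem:local}. For the third, set $b_0=1$. By \eqref{eq:mixed}, $P(\hat D_j-D_j)=\pm\sum_Q\Delta_Q$, where
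\[
\Delta_Q=\int_Qb_j\,(\hat\lambda-\lambda)^\top M(\hat\xi-\xi)\,dP_X .
\]
The estimates $\hat\lambda$ and $\hat\xi$ are independent. At each $x$, the integrand therefore has mean $O(\ell^{\alpha+\gamma})$ and variance at most $cN^{-1}(N^{-1}+\ell^{2(\alpha\wedge\gamma)})$. The $\Delta_Q$ are independent and $P_X(Q)\le B\ell^d$, so
\[
\EE\Bigl(\sum_Q\Delta_Q\Bigr)^2\le c\ell^{2\alpha+2\gamma}+c\,\frac{\ell^d}{N}\bigl(N^{-1}+\ell^{2(\alpha\wedge\gamma)}\bigr).
\]
Since $2\kappa_0(\alpha+\gamma)>1$ and $\ell^d/N=O(n^{-1}\log^2n)$, this proves \eqref{eq:Dj}.

\emph{Step 4: the estimator.} Let $P_2$ and $P_3$ denote averages over the second and third parts, and put $J=\lceil\log n\rceil$. By \eqref{eq:Dj}, the pilot $\check\beta=P_2\hat D_0/P_2(1-R)$ has error $O_P(n_1^{-1/2})$. Let $\hat\omega$ be a measurable minimizer, over $\omega\in[-J,J]^J$, of
\[
\hat{\mathcal L}(\omega)=P_2\Bigl\{\hat D_0-(1-R)\check\beta-\sum_{j=1}^J\omega_j\hat D_j\Bigr\}^2,
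\]
and define
\[
\tilde\beta=\frac{P_3\bigl(\hat D_0-\sum_{j=1}^J\hat\omega_j\hat D_j\bigr)}{P_3(1-R)} .
\]

Put $\Psi_\omega=D_0-(1-R)\beta-\sum_{j\le J}\omega_jD_j$. Then $\Psi_\omega/\pi_0$ is an IF, so Theorem~\ref{thm:eif} gives
\[
\mathcal L(\omega):=P\Psi_\omega^2=\pi_0^2\sigma^2_\eff+P(\Psi_\omega-\pi_0\phi^*)^2 .
\]
By Step 1, $\min_\omega\mathcal L(\omega)\to\pi_0^2\sigma^2_\eff$. Both $\mathcal L$ and $\hat{\mathcal L}$ are quadratic in $\omega$, with $O(J^2)$ coefficients. By \eqref{eq:Dj}, the pilot rate and Markov's inequality, the absolute errors of these coefficients sum to $O_P(J^2n^{-\kappa})$. Hence
\[
\sup_\omega|\hat{\mathcal L}(\omega)-\mathcal L(\omega)|=O_P(J^4n^{-\kappa})=o_P(1).
\]
It follows that $P(\Psi_{\hat\omega}-\pi_0\phi^*)^2=o_P(1)$, and that $\hat{\mathcal L}(\hat\omega)/\{P_3(1-R)\}^2$ is consistent for $\sigma^2_\eff$.

By \eqref{eq:Dj} again, $\EE|P_3(\hat D_j-D_j)|\le cn^{-1/2-\kappa}$. Therefore
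\[
(\tilde\beta-\beta)\,P_3(1-R)=P_3\Psi_{\hat\omega}+O_P(J^2n^{-1/2-\kappa}).
\]
Given the first two parts, $\Psi_{\hat\omega}$ has mean zero. Chebyshev's inequality gives $P_3\Psi_{\hat\omega}=\pi_0P_3\phi^*+o_P(n^{-1/2})$. The third part has size $n-o(n)$, so the stated expansion follows.

All the $O_P$ bounds above are uniform over $\mathcal P$. In particular, $\mathcal L(\hat\omega)\le\mathcal L(0)+o_P(1)\le c+o_P(1)$ uniformly. Chebyshev's inequality then gives the uniform claim. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}(b)}

Let $X$ be uniform, with $q(0,x)=1/2$ and $q(1,x)=1/4$. For small functions $p(x)$ and $u(x)$, set
\[
\rho\{1\}=(1+p)/2,\qquad F\{1\}=1/2+u,\qquad K\{1\}=1/2+2u .
\]
By \eqref{eq:line}, the likelihood ratio of $O$ with respect to the law with $p=u=0$ is
\[
1+\zeta_1p+\zeta_2(1+p)u,\qquad \zeta_1=2Z-1,\quad \zeta_2=\tfrac43ZR(2Y-1).
\]
Since $\bar q=(3-p)/8$, we have $\beta=1/2+2\EE u-\tfrac23\EE(pu)$ whenever $\EE p=0$.

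Fix a nonzero smooth function with integral zero and compact support in $(0,1)^d$. Partition $[0,1]^d$ into cubes $Q$ of side $\ell$, and let $\varphi_Q$ be this function with its argument rescaled to $Q$. For independent uniform signs $s_Q$, put $\Phi=\sum_Qs_Q\varphi_Q$ and
\[
p=a\Phi,\qquad u=b\Phi/(1+a\Phi).
\]
The likelihood ratio becomes $1+(a\zeta_1+b\zeta_2)\Phi$.

Under the first hypothesis, take $a=c_1\ell^\alpha$ and $b=c_1\ell^\gamma$. Under the second, replace the smaller of these two numbers by zero, choosing either one in case of a tie. For small $c_1$, all the resulting laws belong to $\mathcal P$. Because $\EE\{(1+p)u\}=0$, we have $\beta=1/2-\tfrac83\EE(pu)$. This equals $1/2$ under the second hypothesis and is at most $1/2-c\ell^{\alpha+\gamma}$ under the first.

Given $X_1,\dots,X_n$, each of the two mixtures over the signs is a product over cubes. For a cube containing $n_Q$ observations, the factor is
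\[
\frac12\sum_{s=\pm1}\ \prod_{X_i\in Q}(1+st_i),\qquad t_i=(a\zeta_{1i}+b\zeta_{2i})\varphi_Q(X_i).
\]
Only products of an even number of the $t_i$ survive. We have $|t_i|\le c\ell^{\alpha\wedge\gamma}\le1/2$, and $t_i$ changes by at most $c\ell^{\alpha\vee\gamma}$ between the hypotheses. So the two factors agree if $n_Q\le1$. Otherwise they differ by at most $c\,n_Q2^{n_Q}\ell^{\alpha+\gamma}$, and each is at least $2^{-n_Q}$. Their squared Hellinger distance is thus at most $c\,32^{n_Q}\ell^{2\alpha+2\gamma}\,1\{n_Q\ge2\}$.

Squared Hellinger distance is subadditive over products, and $\PP(n_Q=i)\le(n\ell^d)^i/i!$. If $n\ell^d\le1$, the squared distance between the two mixtures is therefore at most
\[
c\,\ell^{-d}(n\ell^d)^2\ell^{2\alpha+2\gamma}=c\,n^2\ell^{d+2\alpha+2\gamma}.
\]
Take $1/\ell=\lceil c_2n^{2/(d+2\alpha+2\gamma)}\rceil$ with $c_2$ large. Then $n\ell^d\le1$, because $\alpha+\gamma<d/2$, and the two mixtures assign probabilities within $1/2$ of each other to every event. Every test between them thus errs with probability at least $1/4$ under one of them. Apply this to the test that compares $\tilde\beta$ with the midpoint of the gap in $\beta$, which has length at least $c\ell^{\alpha+\gamma}$. \qed

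\subsection{Proof of Proposition~\ref{prop:gap}}

By symmetry, $m=\delta=\beta=0$, so $\phi_f=f^\sharp$. If $f$ is odd in $y$, \eqref{eq:cov} gives $\VV(\phi_f)=\rho F\{(1-qk)f^2\}$. The function
\[
w'(z)=\frac1{q(3)-1/4}\left[\frac{1\{z\ne3\}}{1-\eta^4}-\frac{1\{z=3\}}{\eta^4}\right]
\]
is a Wald weight. Let $f=w'y$ for $|y|=1$ and $f=w_0y$ for $|y|=\eta$. This $f$ is admissible. We have $q(3)-1/4\ge2/5$, $1-3q(3)/2=\eta^4$ and $v\ge(1-\eta^4)\eta^2$. Hence
\[
\sigma^2_\eff\le\VV(\phi_f)\le\frac{25}{8}\Bigl(1+\frac1{1-\eta^4}\Bigr)+\frac1{2(1-\eta^4)}<7 .
\]

A Wald weight $w$ gives variance $\rho(w^2e)$, where $e=\{1-3q/2+\eta^2(1-q/2)\}/2$. Here $e\ge1/5$ at the first two levels and $e\ge\eta^2/3$ at the third. Thus $\rho\{(q-1/4)^2/e\}\le6\eta^2$. By Cauchy--Schwarz,
\[
1=[\rho\{w(q-1/4)\}]^2\le6\eta^2\,\rho(w^2e),
\]
which is the second claim. \qed

\end{document}
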